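\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of Approximate Stability under Selective Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A deployed model can change a population and also decide which of its labels are ever seen. For this setting, Valdrighi, Valera, and Raimundo proved that retraining on a worst-case loss keeps the model near the stable point of retraining with all labels. Their argument establishes strong convexity of the worst-case loss, compares the gradients of two risks, and imports the contraction theorem of performative prediction. We give a simpler, self-contained proof with the same constants. One elementary inequality between minimizers, applied twice, yields both the contraction and the error caused by missing labels. It uses no convexity of the worst-case loss, no differentiation under an expectation, and no transport duality. As a result, the guarantee extends to misspecified label intervals and to nonconvex surrogate losses.
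\end{abstract}

\section{Introduction}

A lender's scoring rule affects the credit histories of future applicants. It also determines who receives a loan, and thus whose repayment is recorded. The first effect is the subject of \textit{performative prediction} \citep{perdomo2020performative}, in which deploying a model $\phi$ produces a distribution $D(\phi)$ and a candidate replacement $\theta$ is judged by the decoupled risk:
\begin{align}
    J(\phi,\theta) := \E_{D(\phi)}[\ell(X,Y,\theta)].
\end{align}
Repeated risk minimization (RRM) replaces $\phi$ by the minimizer $G(\phi)$ of this risk. The second effect, known as \textbf{selective labels} \citep{lakkaraju2017selective}, prevents the lender from computing that minimizer.

\citet{valdrighi2026performative} address this with Robust RRM, whose update $\overline G$ charges each rejected individual a worst-case loss over an interval of label probabilities. Their main theorem (Theo.~4.7 there) bounds the distance from the robust iterates to the fixed point of $G$. It rests on two results: $G$ is a contraction (their Theo.~2.3, taken from \citep{perdomo2020performative}), and $\overline G$ is close to $G$ (their Theo.~4.6). We prove all three statements from the definitions.

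Our contributions are:
\begin{itemize}
    \item \textit{One Lemma for Both Effects}: Shifting the population and hiding labels each add the mean of a random function to a strongly convex risk. Lemma~\ref{lemma:main} bounds how far such an addition moves the minimizer, so the two effects need no separate analyses.
    \item \textit{No Convexity Analysis of the Worst-Case Loss}: All we need about this loss is its difference from the true conditional loss, which takes one subtraction (Claim~\ref{claim:excess}).
    \item \textit{Weaker Hypotheses}: The same proof applies when the intervals miss the true label probability and when the surrogate objective is not convex.
\end{itemize}

\subsection{Related Work}

Broader accounts of the area are given by \citet{hardt2025performative} and \citet{kehrenberg2026dissecting}.

\paragraph{Performative Prediction}
\citet{perdomo2020performative} proved that RRM contracts, using first-order optimality conditions and Kantorovich--Rubinstein duality. \citet[Lemma~2.2]{drusvyatskiy2023stochastic} observed that a change of distribution perturbs the risk by a Lipschitz function of the model, and we adopt this viewpoint. Passing from a contraction with errors to a neighborhood of its fixed point is standard. A recent instance is \citet[Prop.~9]{mahrous2026reflexivity}, who also treat unconstrained retraining with gradient errors.

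\paragraph{Selective Labels}
\citet{chen2025learning} learn classifiers from selectively labeled data by minimizing a worst-case risk over bounds on the label probabilities. \citet{valdrighi2026performative} brought this approach to the performative setting. The observation model, the algorithm, and the guarantees reproved here are theirs, and theirs is the only earlier proof of the Robust RRM guarantee that we know of.

\paragraph{Perturbation of Minimizers}
Lemma~\ref{lemma:main} is a variant of classical estimates, and we do not claim its technique as new. Under quadratic growth, a Lipschitz perturbation moves a minimizer by a proportional amount \citep[Prop.~4.32]{bonnans2000perturbation}, although applying that estimate directly here loses a factor of two. We keep the exact constant by moving two minimizers toward each other, a device from the stability analysis of \citet[Lemma~20]{bousquet2002stability}. What we add is the reduction of the whole guarantee to this one estimate.

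\section{Preliminaries}

An individual is a pair $z=(x,y)$ with $x\in\mathcal X\subseteq\mathbb R^d$ and $y\in\{0,1\}$. Models range over a compact convex set $\Theta\subset\mathbb R^d$, and the loss $\ell(z,\theta)$ is differentiable in $\theta$. We write $\alpha_\phi(x)$ for the probability that $Y=1$ given $X=x$ under $D(\phi)$. As the definitions of the updates presuppose, losses are integrable and minima are attained. The symbol $\argmin$ denotes any minimizer.

\paragraph{Stable Solutions}
A model is performatively stable if retraining on the fully labeled population it induces returns the same model.

\begin{definition}[RRM]
The full-label update is $G(\phi):=\argmin_{\theta\in\Theta}J(\phi,\theta)$. A stable solution $\theta^{PS}$ is a fixed point of $G$.
\end{definition}

\begin{definition}[Regularity conditions \citep{perdomo2020performative}]
Each condition below is required for all values of its arguments.
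\begin{itemize}
    \item $D$ is $\epsilon$-sensitive if $\mathcal W_1(D(\phi),D(\phi'))\le\epsilon\|\phi-\phi'\|_2$. Here $\mathcal W_1$ is the infimum of $\E\|Z-Z'\|_2$ over couplings $(Z,Z')$ of the two distributions.
    \item $\ell$ is $\beta$-smooth in $z$ if $\|\nabla_\theta\ell(z,\theta)-\nabla_\theta\ell(z',\theta)\|_2\le\beta\|z-z'\|_2$.
    \item $F:\Theta\to\mathbb R$ is $\gamma$-strongly convex, with $\gamma>0$, if for $\lambda\in[0,1]$,
    \begin{align}
    \label{eq:chord}
        F((1-\lambda)a+\lambda b)\le(1-\lambda)F(a)+\lambda F(b)-\frac{\gamma}{2}\lambda(1-\lambda)\|a-b\|_2^2.
    \end{align}
    The loss is $\gamma$-strongly convex if every $\ell(z,\cdot)$ is.
\end{itemize}
\end{definition}

For differentiable functions, Eq.~\ref{eq:chord} is the usual equivalent of the gradient form used in \citep{perdomo2020performative,valdrighi2026performative}. It is preserved by expectations, so it passes from $\ell$ to $J(\phi,\cdot)$. Also, a differentiable convex function of one variable has a continuous derivative, so such a loss is $C^1$ along every segment of $\Theta$.

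\paragraph{Selective Labels}
While $\phi$ is deployed, $X$ is always visible, and $Y$ is visible only if $O:=\mathbf 1\{f_\phi(X)\ge\tau\}$ equals one, for a score $f_\phi$ and a threshold $\tau$. We use only that $O$ is a function of $X$ once $\phi$ is fixed.

\section{Comparing Minimizers in Performative Prediction}

Suppose we walk from the minimizer of a strongly convex function $F$ to a minimizer of a perturbed version of $F$. After a distance $r$, the slope of $F$ is at least $\gamma r$, and at the end of the walk the perturbation must be steep enough to cancel it. The following lemma makes this precise without assuming that the perturbed objective is convex.

\begin{lemma}
\label{lemma:main}
Let $F:\Theta\to\mathbb R$ be $\gamma$-strongly convex. Let $H$ be a random differentiable function on $\Theta$ that is $C^1$ along segments, with $H(\theta)$ integrable for each $\theta$. If $a$ minimizes $F$ and $b$ minimizes $F+\E H$ over $\Theta$, then
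\begin{align}
    \gamma\|a-b\|_2\le K:=\sup_{\theta\in\Theta}\E\|\nabla H(\theta)\|_2.
\end{align}
\end{lemma}
\begin{proof}
Assume $r:=\|a-b\|_2>0$, and let $v:=(b-a)/r$ and $0<s<r$. Adding Eq.~\ref{eq:chord} for $\lambda=s/r$ and $\lambda=1-s/r$ gives $F(a+sv)+F(b-sv)\le F(a)+F(b)-\gamma s(r-s)$. The minimality of $a$, and then of $b$, therefore gives
\begin{align*}
    \gamma s(r-s)&\le F(b)-F(b-sv)\le\E[H(b-sv)-H(b)]\\
    &\le\int_0^s\E\,|v^\top\nabla H(b-\xi v)|\,d\xi\le Ks,
\end{align*}
where the second line uses the fundamental theorem of calculus and Tonelli's theorem. Divide by $s$ and let $s\to0$.
\end{proof}

Taking $H$ to be the difference between the losses of two coupled individuals recovers the contraction theorem. This proof and all remaining ones are in Appendix~\ref{app:proofs}.

\begin{theorem}[Contraction of RRM, Theo.~3.5 of \citep{perdomo2020performative}]
\label{theo:contraction}
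Let $\ell$ be $\gamma$-strongly convex and $\beta$-smooth in $z$, let $D$ be $\epsilon$-sensitive, and set $\eta:=\epsilon\beta/\gamma$. For all $\phi,\phi'\in\Theta$,
\begin{align}
    \|G(\phi)-G(\phi')\|_2\le\eta\|\phi-\phi'\|_2.
\end{align}
If $\eta<1$, there is exactly one stable solution $\theta^{PS}$, and RRM converges to it.
\end{theorem}

\section{A Direct Approach to Robust RRM}

We now apply the same lemma to missing labels. The decision-maker holds limits $l,u:\mathcal X\times\Theta\to[0,1]$, with $l\le u$, which are meant to bracket the label probability.

\begin{assumption}
\label{as:limits}
The limits are valid: $\alpha_\phi(x)\in[l(x,\phi),u(x,\phi)]$ for every $x$ and $\phi$.
\end{assumption}

\begin{definition}[Robust RRM \citep{valdrighi2026performative}]
Let $\Delta_\ell(x,\theta):=\ell(x,1,\theta)-\ell(x,0,\theta)$. The worst-case loss and the associated risk are
\begin{align}
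    \overline\ell_\phi(x,\theta)&:=\ell(x,0,\theta)+\log\left(e^{l(x,\phi)\Delta_\ell(x,\theta)}+e^{u(x,\phi)\Delta_\ell(x,\theta)}\right),\label{eq:wc}\\
    \overline J(\phi,\theta)&:=\E_{D(\phi)}\left[O\,\ell(X,Y,\theta)+(1-O)\,\overline\ell_\phi(X,\theta)\right].
\end{align}
The robust update is $\overline G(\phi):=\argmin_{\theta\in\Theta}\overline J(\phi,\theta)$.
\end{definition}

Lemma~\ref{lemma:main} asks only for the difference $\overline J-J$. Subtracting the true risk simply centers both limits at the true label probability.

\begin{claim}
\label{claim:excess}
Fix $\phi$ and abbreviate $l=l(x,\phi)$, $u=u(x,\phi)$, and $\alpha=\alpha_\phi(x)$. Define
\begin{align}
    \psi_x(q):=\log\left(e^{(l-\alpha)q}+e^{(u-\alpha)q}\right),
    \qquad
    \delta_\phi(x):=\max\{|l-\alpha|,|u-\alpha|\}.
\end{align}
Then $|\psi_x'|\le\delta_\phi(x)$ and
\begin{align}
\label{eq:excess}
    \overline J(\phi,\theta)=J(\phi,\theta)+\E_{D(\phi)}\left[(1-O)\,\psi_X(\Delta_\ell(X,\theta))\right].
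\end{align}
\end{claim}

Eq.~\ref{eq:excess} has the form $F+\E H$, so the lemma gives the gap between the two updates.

\begin{theorem}[One-step gap, containing Theo.~4.6 of \citep{valdrighi2026performative}]
\label{theo:gap}
Let $\ell$ be $\gamma$-strongly convex. For every $\phi\in\Theta$,
\begin{align}
\label{eq:gap_delta}
    \|G(\phi)-\overline G(\phi)\|_2\le\frac1\gamma\sup_{\theta\in\Theta}\E_{D(\phi)}\left[(1-O)\,\delta_\phi(X)\,\|\nabla_\theta\Delta_\ell(X,\theta)\|_2\right].
\end{align}
Under AS.~\ref{as:limits}, this implies
\begin{align}
\label{eq:gap_width}
    \|G(\phi)-\overline G(\phi)\|_2\le\frac1\gamma\sup_{\theta\in\Theta}\E_{D(\phi)}\left[(1-O)\,|u(X,\phi)-l(X,\phi)|\,\|\nabla_\theta\Delta_\ell(X,\theta)\|_2\right].
\end{align}
For the binary cross-entropy of the score $\theta^\top x$, with $\|x\|_2\le R$ on $\mathcal X$, the right side of Eq.~\ref{eq:gap_width} is at most $\frac R\gamma\,\E_{D(\phi)}[(1-O)\,|u(X,\phi)-l(X,\phi)|]$.
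\end{theorem}

A robust step is thus a contracting step with a controlled error, which gives the main theorem.

\begin{theorem}[Approximate stability, Theo.~4.7 of \citep{valdrighi2026performative}]
\label{theo:main}
In the setting of Theo.~\ref{theo:contraction}, suppose $\eta<1$ and put $\kappa:=\sup_{\phi\in\Theta}\|G(\phi)-\overline G(\phi)\|_2$. From any $\theta_0\in\Theta$, the sequence $\theta_{t+1}=\overline G(\theta_t)$ satisfies
\begin{align}
\label{eq:main}
    \|\theta_t-\theta^{PS}\|_2\le\eta^t\|\theta_0-\theta^{PS}\|_2+\frac{1-\eta^t}{1-\eta}\,\kappa.
\end{align}
In particular, $\limsup_{t\to\infty}\|\theta_t-\theta^{PS}\|_2\le\kappa/(1-\eta)$.
\end{theorem}

Taking the supremum over $\phi$ in Theo.~\ref{theo:gap} bounds $\kappa$, and so expresses this radius in terms of the limits on the rejected population.

\subsection{Relaxing the Limits and the Loss}

Neither Eq.~\ref{eq:gap_delta} nor Theo.~\ref{theo:main} requires AS.~\ref{as:limits}. For arbitrary limits, the triangle inequality gives
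\begin{align}
    \delta_\phi(x)\le|u(x,\phi)-l(x,\phi)|+\operatorname{dist}\big(\alpha_\phi(x),[l(x,\phi),u(x,\phi)]\big).
\end{align}
An interval that misses the true probability is therefore charged its width plus the size of the miss. \citet{valdrighi2026performative} study possibly invalid limits experimentally and note that their guarantee may not apply to them.

The particular form of the worst-case loss is also inessential.

\begin{proposition}
\label{prop:surrogate}
Suppose AS.~\ref{as:limits} holds. Replace the logarithm in Eq.~\ref{eq:wc} by $g_{x,\phi}(\Delta_\ell(x,\theta))$, where $g_{x,\phi}:\mathbb R\to\mathbb R$ is $C^1$, is measurable in $x$, and has its derivative in $[l(x,\phi),u(x,\phi)]$. Then Eq.~\ref{eq:gap_width} and Theo.~\ref{theo:main} hold under the same conditions on $\ell$ and $D$, for any choice of minimizers $\overline G(\phi)$.
\end{proposition}

One example is the optimistic surrogate $g(q)=-\log(e^{-lq}+e^{-uq})$. Take $\Theta=[-1,1]$, $\ell(x,y,\theta)=\gamma\theta^2/2+y\theta$, $l=0$, and $u=1$, with everyone rejected. The objective has second derivative $\gamma-1/4$ at zero, so it is nonconvex for $\gamma<1/4$. The proof covers this case unchanged, which confirms that it makes no hidden use of convexity of $\overline J$.

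\section{Discussion}

\paragraph{Comparison with the Original Proof}
Tab.~\ref{tab:comparison} lists the ingredients of the earlier argument and what becomes of each. The closing recursion is the same in both proofs. The saving lies in the two estimates that feed it, which are now substitutions into one lemma. Beyond elementary calculus and integration, the only result we cite in a proof is Banach's fixed-point theorem.

\begin{table}[ht]
\centering
\caption{Ingredients of the proof in \citep{valdrighi2026performative} and their counterparts here.}
\label{tab:comparison}
\begin{tabular}{p{0.62\textwidth}p{0.28\textwidth}}
\toprule
Original proof & This proof\\
\midrule
Strong convexity of $\overline\ell_\phi$, via convexity of log-sum-exp & Not needed\\[2pt]
Perturbation bound for two strongly convex objectives, stated without proof & Lemma~\ref{lemma:main}, proved\\[2pt]
Differentiation of both risks under the expectation, and computation of softmax weights & One subtraction\\[2pt]
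Contraction theorem, imported from \citep{perdomo2020performative} and proved there by transport duality & Lemma~\ref{lemma:main} again\\[2pt]
Triangle inequality and recursion & Unchanged\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Tightness}
The constant $1/\gamma$ in Theo.~\ref{theo:gap} cannot be lowered. Take $\Theta=[0,1/\gamma]$, $\ell(x,y,\theta)=\gamma\theta^2/2+y(M-\theta)$, $\alpha=l=0$, and $u=1$, with everyone rejected. The bound equals $1/\gamma$ and $G(\phi)=0$. The robust update solves $\gamma\theta=1/(1+e^{\theta-M})$, so it tends to $1/\gamma$ as $M\to\infty$.

\paragraph{Limitations}
Like the original results, ours concern population risks and exact minimization, and they do not assert that the robust iterates converge. Convexity of the worst-case loss remains useful for computing the update, even though the guarantee does not depend on it.

\section{Conclusion}

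We reproved the approximate stability of Robust RRM, together with the one-step gap and the contraction on which it rests. Distribution shift and missing labels both perturb a strongly convex risk, and a single comparison of minimizers controls both. The constants match the original ones, and the argument also covers invalid limits and nonconvex surrogates.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theo.~\ref{theo:contraction}}

\begin{proof}
Let $(Z,Z')$ be any coupling of $D(\phi)$ and $D(\phi')$. Take $F=J(\phi,\cdot)$ and $H=\ell(Z',\cdot)-\ell(Z,\cdot)$, so that $F+\E H=J(\phi',\cdot)$. Lemma~\ref{lemma:main} and $\beta$-smoothness give
\begin{align*}
    \gamma\|G(\phi)-G(\phi')\|_2\le\beta\,\E\|Z-Z'\|_2.
\end{align*}
The infimum of the right side over couplings is at most $\beta\epsilon\|\phi-\phi'\|_2$. For $\eta<1$, the rest is Banach's theorem: a contraction of a nonempty complete metric space has a unique fixed point, to which its iterates converge.
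\end{proof}

\subsection{Proof of Claim~\ref{claim:excess}}

\begin{proof}
We have $\overline J-J=\E_{D(\phi)}[(1-O)(\overline\ell_\phi-\ell)]$. Since $O$ is a function of $X$, we may replace $\ell$ here by its conditional mean $\ell(X,0,\theta)+\alpha_\phi(X)\Delta_\ell(X,\theta)$. Subtracting this mean from Eq.~\ref{eq:wc} leaves $\psi_X(\Delta_\ell(X,\theta))$, which proves Eq.~\ref{eq:excess} and the integrability of its integrand.

Changing $q$ by $h$ multiplies each exponential in $\psi_x$, and hence their sum, by at most $e^{\delta_\phi(x)|h|}$. Thus $|\psi_x'|\le\delta_\phi(x)$.
\end{proof}

\subsection{Proof of Theo.~\ref{theo:gap}}

\begin{proof}
Take $F=J(\phi,\cdot)$ and $H=(1-O)\,\psi_X(\Delta_\ell(X,\cdot))$, which is $C^1$ along segments because $\psi_x$ is smooth. By Claim~\ref{claim:excess}, $F+\E H=\overline J(\phi,\cdot)$ and
\begin{align*}
    \|\nabla H(\theta)\|_2\le(1-O)\,\delta_\phi(X)\,\|\nabla_\theta\Delta_\ell(X,\theta)\|_2,
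\end{align*}
so Lemma~\ref{lemma:main} gives Eq.~\ref{eq:gap_delta}. Under AS.~\ref{as:limits}, $\delta_\phi\le u-l$, which gives Eq.~\ref{eq:gap_width}. For the cross-entropy, with or without a label-independent regularizer, $\Delta_\ell(x,\theta)=-\theta^\top x$ has a gradient of norm at most $R$.
\end{proof}

\subsection{Proof of Theo.~\ref{theo:main}}

\begin{proof}
Let $r_t:=\|\theta_t-\theta^{PS}\|_2$. By Theo.~\ref{theo:contraction},
\begin{align*}
    r_{t+1}\le\|\overline G(\theta_t)-G(\theta_t)\|_2+\|G(\theta_t)-G(\theta^{PS})\|_2\le\kappa+\eta r_t.
\end{align*}
Eq.~\ref{eq:main} follows by induction, and the limit follows from $\eta^t\to0$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:surrogate}}

\begin{proof}
The subtraction in Claim~\ref{claim:excess} now gives Eq.~\ref{eq:excess} with $\psi_x(q)=g_{x,\phi}(q)-\alpha_\phi(x)q$. This function is $C^1$, and $|\psi_x'|\le u-l$ because both $g_{x,\phi}'$ and $\alpha_\phi(x)$ lie in $[l,u]$. The proofs of Theo.~\ref{theo:gap} and Theo.~\ref{theo:main} then apply with $u-l$ in place of $\delta_\phi$.
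\end{proof}

\end{document}
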